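# Sharing Classical and Quantum Secrets over Bosonic Broadcast Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secret sharing is studied for a dealer who sends one optical mode per channel use into a passive network, under a mean photon-number constraint and without public discussion. For the pure-loss channel, the capacity region is determined for every monotone access structure, with arbitrary quantum encodings. The region covers a common message, a classical secret and a quantum secret, with or without key assistance. Since qualified and forbidden coalitions may overlap, the answer differs from the wiretap formula. Over threshold structures, the gain relative to coherent-state encodings is unbounded. The converse rests on a multimode entropy inequality of Costa type. It compares the increments of the output entropy over two intervals of transmissivities, the lower of which lies in $[0,\frac12]$. For thermal noise, we derive an achievable region. Without key and common message, it is tight if the strongest forbidden coalition is weaker than every qualified one and has nonnegative coherent information for the thermal input.

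## I. Introduction

Secret sharing lets a dealer distribute a secret so that qualified coalitions of participants can reconstruct it, while all other coalitions learn nothing [1], [2]. The usual formulation assumes a private noiseless link to each participant. Zou *et al.* [3] replaced these links by a noisy broadcast channel. If the observations of the coalitions are ordered by degradedness, this is Wyner's wiretap problem [4]. The capacity is then $\max_{p_X}[I(X;Y)-I(X;Z)]$, where $Y$ is seen by the weakest qualified coalition and $Z$ by the strongest forbidden one. Classically, it does not matter whether these coalitions have members in common.

For quantum shares, the overlap matters. Disjoint coalitions cannot both recover a quantum secret [5], and Gottesman [6] showed that noiseless quantum shares can sometimes carry a classical secret of twice the share size. Optical secret-sharing protocols have been developed in, *e.g.*, [7]–[9].

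We consider a passive optical network with input mode $\hat a$ and $L\ge2$ participants. Participant $i$ receives
$$\hat b_i=\sqrt{\eta_i}\,\hat a+\sum_l u_{il}\,\hat c_l ,\tag{1}$$
where $\eta_i>0$ and the rows $(\sqrt{\eta_i},u_{i1},u_{i2},\dots)$ are orthonormal. The noise modes $\hat c_l$ are independent and thermal, each with mean photon number $N_C$. The channel is called *lossy* in general, and *pure-loss* if $N_C=0$. The dealer may spend $N_A>0$ photons per use on average.

Pereg, Ferrara and Bloch [10] studied such networks as building blocks for secret sharing. For two disjoint receivers, they found the pure-loss capacity region with a confidential message and key assistance. They assumed coherent-state inputs and the minimum output-entropy conjecture of [11]. That conjecture was proved for one mode in [12], and a recent preprint [13] proves it for any number of modes. Welling *et al.* [14] treat general access structures over channels with classical inputs. Lalou *et al.* [15] give a regularized formula for quantum secrets, in a model where secrecy follows from no-cloning. They name continuous-variable channels and classical secrets as directions for future work.

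In this paper, we solve the pure-loss problem for every access structure. Let $\lambda_B$ and $\lambda_E$ be the total transmissivities of the weakest qualified and the strongest forbidden coalition. Suppose that $\lambda_E<\lambda_B$, and put $I_c(\lambda)=g(\lambda N_A)-g((1-\lambda)N_A)$, where $g$ is the thermal entropy function. Without a key, the capacity for a classical secret is
$$C_{\rm cl}=\begin{cases}g(\lambda_BN_A)-g(\lambda_EN_A), & \lambda_B+\lambda_E\le1,\\ I_c(\lambda_B), & \lambda_B+\lambda_E>1,\ \lambda_E\le\frac12,\\ I_c(\lambda_B)-I_c(\lambda_E), & \lambda_E>\frac12,\end{cases}\tag{2}$$
and the capacity for a quantum secret is
$$C_{\rm q}=\min\Big\{[I_c(\lambda_B)]_+\,,\ \tfrac12\big(I_c(\lambda_B)-I_c(\lambda_E)\big)\Big\}.\tag{3}$$
Only the first case of (2) can occur for disjoint receivers. In the other two, coherent states are strictly suboptimal. If $\frac12\le\lambda_E<\lambda_B<1$, even entangled Gaussian codewords attain at most half of the high-energy capacity.

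Both formulas follow from the full capacity region for a common message, a classical secret and a quantum secret, with key assistance (Theorem 7). Its converse needs a sharp comparison of output entropies at three transmissivities, whereas the minimum output-entropy property compares two. We prove the required inequality in Theorem 3. For thermal noise, we give an inner bound and a regime in which it is tight (Theorems 5 and 6).

## II. Definitions and Related Work

### A. Notation, States, and Information Measures

Logarithms are to base 2, and $[x]_+=\max(x,0)$. We write $H$ and $I$ for quantum entropy and mutual information. The displacement operator is $D(\alpha)$. The thermal state $\tau(N)$ has entropy $g(N)=(N+1)\log(N+1)-N\log N$. Since $Ng'(N)$ increases, $g(\lambda N)-g(\lambda'N)$ is nondecreasing in $N$ for $\lambda\ge\lambda'$. For $\lambda'>0$ its limit is $\log(\lambda/\lambda')$.

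Let $\mathcal L_\lambda$ be the channel $\hat b=\sqrt\lambda\,\hat a+\sqrt{1-\lambda}\,\hat c$, with $\hat c$ in the state $\tau(N_C)$. Then $\mathcal L_\lambda\circ\mathcal L_{\lambda'}=\mathcal L_{\lambda\lambda'}$. The complementary channel $\widehat{\mathcal L}_\lambda$ includes the purification of the noise. Define
$$G(\lambda,N)=H\big(\mathcal L_\lambda(\tau(N))\big),\qquad \widehat G(\lambda,N)=H\big(\widehat{\mathcal L}_\lambda(\tau(N))\big),\tag{4}$$
$$I_c(\lambda)=G(\lambda,N_A)-\widehat G(\lambda,N_A).\tag{5}$$
Put $N'=\lambda N+(1-\lambda)N_C$ and $\xi=\sqrt{(N+N'+1)^2-4\lambda N(N+1)}$. By [16],
$$G(\lambda,N)=g(N'),\qquad \widehat G(\lambda,N)=g\big(\tfrac{\xi+N'-N-1}{2}\big)+g\big(\tfrac{\xi-N'+N-1}{2}\big).$$
For pure loss, $\widehat{\mathcal L}_\lambda$ is equivalent to $\mathcal L_{1-\lambda}$, and $\widehat G(\lambda,N)=g((1-\lambda)N)$.

### B. Bosonic Broadcast Channel

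A coalition $\mathcal J\subseteq\{1,\dots,L\}$ may process its modes $B_{\mathcal J}$ jointly. Its transmissivity is $\lambda(\mathcal J)=\sum_{i\in\mathcal J}\eta_i$.

**Lemma 1.** Up to a unitary on $B_{\mathcal J}$ and independent thermal modes, the channel from the dealer to $\mathcal J$ is $\mathcal L_{\lambda(\mathcal J)}$.

*Proof.* Let $\lambda=\lambda(\mathcal J)>0$. The mode $\sum_{i\in\mathcal J}\sqrt{\eta_i/\lambda}\,\hat b_i$ equals $\sqrt\lambda\,\hat a+\sqrt{1-\lambda}\,\hat c'$ for a normalized noise mode $\hat c'$. The orthogonal combinations of the $\hat b_i$ are noise modes orthogonal to $\hat c'$. All these noise modes are independent, because a product of identical thermal states is invariant under passive unitaries. The case $\lambda=0$ is trivial. ∎

An *access structure* is a nonempty family of nonempty coalitions that is closed under enlargement. Its members are *qualified*, and all other coalitions are *forbidden*. Set
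$$\lambda_0=\min_i\eta_i,\qquad \lambda_B=\min_{\mathcal J\text{ qualified}}\lambda(\mathcal J),\qquad \lambda_E=\max_{\mathcal J\text{ forbidden}}\lambda(\mathcal J),\qquad \lambda_F=1-\lambda_B.\tag{6}$$
Since $L\ge2$ and every forbidden coalition omits a participant,
$$0<\lambda_0\le\min\{\tfrac12,\lambda_B,1-\lambda_E\},\qquad \lambda_E=0\ \text{ or }\ \lambda_E\ge\lambda_0.\tag{7}$$

### C. Secret-Sharing Coding with and without Key Assistance

**Definition 1.** The dealer has a common message $M_0$, a classical secret $M_1$ and a key $K$. They are independent and uniform on sets of sizes $2^{nR_0}$, $2^{nR_1}$ and $2^{nR_K}$. She also has a quantum secret $S$ of dimension $2^{nQ}$, in a maximally entangled state $\Phi$ with a reference $S'$. A code consists of:

- an encoding channel from $S$ to $A^n$ for each $(m_0,m_1,k)$;
- a measurement for each participant, which estimates $M_0$ without the key;
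- a decoder for each qualified coalition, which uses the key and outputs estimates of $M_0$, $M_1$ and $S$.

The average input state must satisfy
$$\sum_{j=1}^n\operatorname{Tr}(\hat a_j^\dagger\hat a_j\,\rho_{A^n})\le nN_A.\tag{8}$$
The code has error at most $\varepsilon$ if two conditions hold. Each participant finds $M_0$ with probability at least $1-\varepsilon$. The output of each qualified decoder has average fidelity at least $1-\varepsilon$ with $|m_0,m_1\rangle\otimes|\Phi\rangle$. The code has leakage at most $\delta$ if
$$I(M_1S';B^n_{\mathcal J}|M_0)\le\delta\quad\text{for every forbidden }\mathcal J.\tag{9}$$
A triple $(R_0,R_1,Q)$ of nonnegative rates is achievable if the error and the leakage can be made to vanish as $n\to\infty$. The capacity region $\mathcal C(R_K)$ is the closure of the set of achievable triples.

*Remark 1.* Ordinary secret sharing is the case $R_K=0$. Otherwise, the key may be thought of as stored in the reconstruction device. The decoders of different coalitions are alternatives and need not be performed together. Our proofs use the access structure only through (6) and (7). They therefore also cover ramp structures, in which some coalitions are neither qualified nor forbidden.

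### D. Related Work

The strong minimum output-entropy property [11] states that, for pure loss,
$$H(\rho_{A^n})=ng(N)\quad\Longrightarrow\quad H\big(\mathcal L_\lambda^{\otimes n}(\rho_{A^n})\big)\ge ng(\lambda N).\tag{10}$$

**Theorem 2** (see [10]). Assume (10). Let $N_C=0$, $L=2$ and $(\eta_1,\eta_2)=(\eta,1-\eta)$ with $\eta\ge\frac12$. Let the qualified coalitions be those containing Participant 1. With $Q=0$ and coherent-state inputs, the capacity region is the union over $0\le N_1\le N_A$ of
$$\begin{aligned}R_0&\le g((1-\eta)N_A)-g((1-\eta)N_1),\\ R_1&\le g(\eta N_1)-\big[g((1-\eta)N_1)-R_K\big]_+ .\end{aligned}\tag{11}$$

The quantum and private capacities of the pure-loss channel both equal $[I_c(\lambda)]_+$ [17]. Simultaneous classical and quantum transmission without secrecy was studied in [18]. Its pure-loss trade-off was found in [19], assuming (10). Our proofs do not use (10) or these capacity results.

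## III. Main Results — An Entropy Inequality

In this section $N_C=0$. For an $n$-mode state $\rho$ of finite mean photon number, let
$$h(\lambda)=\tfrac1nH\big(\mathcal L_\lambda^{\otimes n}(\rho)\big).$$
For $N>0$, define $\Delta_N(\lambda)=h(\lambda)-g(\lambda N)$ and $\chi_N(\lambda)=\lambda\log\big(1+\frac1{\lambda N}\big)$, with $\chi_N(0)=0$. The function $\chi_N$ is strictly increasing.

**Theorem 3.** If $0\le s<t\le u<v\le1$ and $t\le\frac12$, then
$$\frac{\Delta_N(v)-\Delta_N(u)}{\chi_N(v)-\chi_N(u)}\ \le\ \frac{\Delta_N(t)-\Delta_N(s)}{\chi_N(t)-\chi_N(s)} .\tag{12}$$

The proof is in Appendix A. Equality holds for $\rho=\tau(N)^{\otimes n}$.

**Corollary 4.** Let $h$ be as above, or an average of such functions over an ensemble of finite mean photon number. Let $s,t,u,v$ be as in Theorem 3.

(a) If $N\ge0$ and $h(t)-h(s)\le g(tN)-g(sN)$, then $h(v)-h(u)\le g(vN)-g(uN)$.

(b) If $N>0$ and $h(v)-h(u)\ge g(vN)-g(uN)$, then $h(t)-h(s)\ge g(tN)-g(sN)$.

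(c) If $\lambda'\le\lambda$ and $\lambda+\lambda'\le1$, then $h(\lambda')\le h(\lambda)$.

*Proof.* Inequality (12) is affine in $h$, so it can be averaged. This gives (a) and (b) for $N>0$. If the hypothesis of (a) holds for $N=0$, it holds for every $N>0$, and we let $N\downarrow0$.

For (c), split the input into parts $Z_1,Z_2,Z_3$ with transmissivities $\lambda',\lambda',\lambda-\lambda'$. Weak monotonicity gives $H(Z_1Z_3)+H(Z_2Z_3)\ge H(Z_1)+H(Z_2)$. Now apply Lemma 1. ∎

*Remark 2.* The choice $s=0$, $u=t$, $v=1$ recovers (10) for $\lambda\le\frac12$ and finite-energy inputs. We are not aware of a published version with $s>0$. That case is a bosonic counterpart of Costa's entropy-power inequality [20] and of the single-crossing property of the minimum mean-square error [21]. The closest quantum statement known to us is the concavity of $h$ [22]. Our proof follows the Fisher-information approach of [23], with the integral representation of monotone metrics from [24]. The additional step is a comparison between *different* metrics at different transmissivities.

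## IV. Main Results — Secret Sharing with a Secret Key

### A. Lossy Bosonic Channel

**Theorem 5.** For every $N_C\ge0$, every access structure and all $0\le N_2\le N_1\le N_A$, the region $\mathcal C(R_K)$ contains the triples that satisfy
$$\begin{aligned}
R_0&\le G(\lambda_0,N_A)-G(\lambda_0,N_1), &&\text{(a)}\\
Q&\le G(\lambda_B,N_2)-\widehat G(\lambda_B,N_2), &&\text{(b)}\\
R_1+Q&\le G(\lambda_B,N_1)-\widehat G(\lambda_B,N_2), &&\text{(c)}\\
R_1+Q&\le G(\lambda_B,N_1)-G(\lambda_E,N_1)+G(\lambda_E,N_2)-\widehat G(\lambda_B,N_2)+R_K, &&\text{(d)}\\
R_1+2Q&\le G(\lambda_B,N_1)-G(\lambda_E,N_1)+\widehat G(\lambda_E,N_2)-\widehat G(\lambda_B,N_2)+R_K. &&\text{(e)}
\end{aligned}\tag{13}$$

The proof is in Appendix B. The code has three layers. Two are random displacements, with $N_A-N_1$ and $N_1-N_2$ photons per mode, as in [10]. The third is a random subspace of the states with $\lfloor nN_2\rfloor$ photons in total.

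**Theorem 6.** Let $N_C\ge0$ and $\lambda_E<\lambda_B$. Every triple in $\mathcal C(R_K)$ satisfies
$$R_1+2Q\le I_c(\lambda_B)-I_c(\lambda_E)+R_K.\tag{14}$$
Suppose further that $R_0=R_K=0$.

(a) If $I_c(\lambda_E)\ge0$, then (14) is the capacity region for $(R_1,Q)$.

(b) If $I_c(\lambda_B)+I_c(\lambda_E)\ge0$, then the capacity for a quantum secret is $\frac12\big(I_c(\lambda_B)-I_c(\lambda_E)\big)$.

The proof is in Appendix C.

*Remark 3.* For $0<\lambda<1$, we have $I_c(\lambda)\to\log\frac\lambda{1-\lambda}-g(N_C)$ as $N_A\to\infty$ [16]. Suppose that $\lambda_E<\lambda_B<1$ and $\log\frac{\lambda_E}{1-\lambda_E}>g(N_C)$. Then the capacity for a classical secret tends to $\log\frac{\lambda_B(1-\lambda_E)}{\lambda_E(1-\lambda_B)}$, which does not depend on the noise.

### B. Pure-Loss Bosonic Channel

The following is our main result.

**Theorem 7.** Let $N_C=0$, and consider any access structure. If $\lambda_E<\lambda_B$, then $\mathcal C(R_K)$ is the union over $0\le N_2\le N_1\le N_A$ of the sets of triples satisfying
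$$\begin{aligned}
R_0&\le g(\lambda_0N_A)-g(\lambda_0N_1), &&\text{(a)}\\
Q&\le g(\lambda_BN_2)-g(\lambda_FN_2), &&\text{(b)}\\
R_1+Q&\le g(\lambda_BN_1)-g(\lambda_FN_2), &&\text{(c)}\\
R_1+Q&\le g(\lambda_BN_1)-g(\lambda_EN_1)+g(\lambda_EN_2)-g(\lambda_FN_2)+R_K, &&\text{(d)}\\
R_1+2Q&\le g(\lambda_BN_1)-g(\lambda_EN_1)+g((1-\lambda_E)N_2)-g(\lambda_FN_2)+R_K. &&\text{(e)}
\end{aligned}\tag{15}$$
If $\lambda_E\ge\lambda_B$, the same holds with (15d) and (15e) replaced by $R_1+2Q\le R_K$.

*Direct part.* For $\lambda_E<\lambda_B$, this is Theorem 5.

For $\lambda_E\ge\lambda_B$, take the code of Appendix B with $\lambda_E$ and $R_K$ set to zero. Conditions (13d) and (13e) then follow from (13b) and (13c), because $Q\le g(N_2)$. Before encoding, encrypt $M_1$ with the classical one-time pad and $S$ with the quantum one-time pad [25]. This uses $n(R_1+2Q)$ key bits and makes the leakage zero. The error and the average input state are unchanged.

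*Converse part.* Consider codes whose error and leakage vanish, and let $\varepsilon_n$ denote terms that tend to zero. Write $B_0^n$, $B^n$ and $E^n$ for the outputs of $\mathcal L_\lambda^{\otimes n}$ at $\lambda=\lambda_0$, $\lambda_B$ and $\lambda_E$. By Lemma 1, they represent the corresponding coalitions. They need not exist jointly, and no entropy below involves two of them. Put $T=(M_0,K)$.

Fano's inequality, continuity of the conditional entropy [26] and data processing give
$$\begin{gathered}n(R_0-\varepsilon_n)\le I(T;B_0^n),\qquad n(R_1-\varepsilon_n)\le I(M_1;B^n|T),\\ n(Q-\varepsilon_n)\le-H(S'|B^nTM_1).\end{gathered}\tag{16}$$
The reference is maximally mixed and independent of $(T,M_1)$. Hence, for $Z\in\{B^n,E^n\}$,
$$I(M_1S';Z|T)=nQ+H(Z|T)-H(S'Z|TM_1).\tag{17}$$
Adding the last two bounds in (16), we obtain
$$n(R_1+2Q-\varepsilon_n)\le I(M_1S';B^n|T).\tag{18}$$
The key is classical and independent of $(M_0,M_1,S')$, so
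$$I(M_1S';E^n|T)=I(M_1S';E^nK|M_0)\le I(M_1S';E^n|M_0)+H(K)\le n(R_K+\varepsilon_n).\tag{19}$$
These steps hold for every $N_C$.

Now let $N_C=0$ and $\lambda_E<\lambda_B$. Choose a Kraus decomposition of each encoder, and let $X$ consist of $T$, $M_1$ and the Kraus index. Given $X$, the state of $S'A^n$ is pure. Let $nh_1(\lambda)$ and $nh_2(\lambda)$ be the output entropies of $\mathcal L_\lambda^{\otimes n}$ conditioned on $T$ and on $X$, respectively. Then $0\le h_2\le h_1$, and Corollary 4 applies to both functions. By purity and subadditivity,
$$H(S'B^n|X)=nh_2(\lambda_F),\qquad H(S'E^n|X)=nh_2(1-\lambda_E)\le nQ+nh_2(\lambda_E).$$
Up to $\varepsilon_n$, we claim that
$$\begin{aligned}
R_0&\le g(\lambda_0N_A)-h_1(\lambda_0), &&\text{(a)}\\
Q&\le h_2(\lambda_B)-h_2(\lambda_F), &&\text{(b)}\\
R_1+Q&\le h_1(\lambda_B)-h_2(\lambda_F), &&\text{(c)}\\
R_1+Q&\le h_1(\lambda_B)-h_1(\lambda_E)+h_2(\lambda_E)-h_2(\lambda_F)+R_K, &&\text{(d)}\\
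R_1+2Q&\le h_1(\lambda_B)-h_1(\lambda_E)+h_2(1-\lambda_E)-h_2(\lambda_F)+R_K. &&\text{(e)}
\end{aligned}\tag{20}$$
Bound (a) uses $H(B_0^n)\le ng(\lambda_0N_A)$. Bounds (b) and (c) follow from (16)–(18), since conditioning on $X$ cannot increase entropy. For (d) and (e), combine (17)–(19) with
$$H(S'E^n|TM_1)-H(S'B^n|TM_1)\le H(S'E^n|X)-H(S'B^n|X).$$
This is the data processing inequality $I(X;S'E^n|TM_1)\le I(X;S'B^n|TM_1)$.

It remains to replace $h_1$ and $h_2$ by thermal entropies. Define $N_1\in[0,N_A]$ by $h_1(\lambda_0)=g(\lambda_0N_1)$. By (7) and Corollary 4(a) with $(s,t)=(0,\lambda_0)$,
$$\begin{gathered}h_1(\lambda)\le g(\lambda N_1)\quad\text{for }\lambda\ge\lambda_0,\\ h_1(\lambda_B)-h_1(\lambda_E)\le g(\lambda_BN_1)-g(\lambda_EN_1).\end{gathered}\tag{21}$$

Suppose first that $\lambda_F>\frac12$. Corollary 4(c) gives $h_2(\lambda_B)\le h_2(\lambda_F)$ and $h_2(\lambda_E)\le h_2(\lambda_F)$. Hence $Q=0$, and (15a)–(15d) hold up to $\varepsilon_n$ with $N_2=0$. In this case (15e) coincides with (15d).

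Suppose next that $\lambda_F\le\frac12$. Put $s=\lambda_E$ if $\lambda_E<\lambda_F$, and $s=0$ otherwise. Let $N_2$ be the largest number in $[0,N_1]$ such that
$$g(\lambda_FN_2)-g(sN_2)\le h_2(\lambda_F)-h_2(s).\tag{22}$$
It exists by Corollary 4(c). We show that
$$h_2(\lambda_F)\ge g(\lambda_FN_2),\tag{23}$$
$$h_2(\lambda)-h_2(\lambda_F)\le g(\lambda N_2)-g(\lambda_FN_2)\quad\text{for }\lambda\in\{\lambda_B,\,1-\lambda_E,\,\lambda_E\}.\tag{24}$$
Inequality (23) is immediate if $s=0$ or $N_2=0$. Otherwise, Corollary 4(b) for the intervals $[0,s]$ and $[s,\lambda_F]$ gives $h_2(s)\ge g(sN_2)$, which we add to (22).

For (24), consider first any $\lambda\ge\max\{\lambda_F,\lambda_0\}$.

- If $N_2<N_1$, then $s<\lambda_F$ and (22) is an equality. Corollary 4(a) for $[s,\lambda_F]$ and $[\lambda_F,\lambda]$ gives the claim.
- If $N_2=N_1$, then $h_2(\lambda)\le h_1(\lambda)\le g(\lambda N_2)$ by (21), and we subtract (23).

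By (7), this covers $\lambda_B$ and $1-\lambda_E$. It also covers $\lambda_E$, unless $\lambda_E<\lambda_F$ or $\lambda_E=\lambda_F=0$. In the former case (24) is (22), and in the latter both sides vanish.

Substituting (21), (23) and (24) into (20) yields (15) up to $\varepsilon_n$. We conclude by passing to a subsequence along which $(N_1,N_2)$ converges.

Finally, let $\lambda_E\ge\lambda_B$. Then (18), (19) and data processing give $R_1+2Q\le R_K$. Bounds (20a)–(20c) still hold. The preceding argument, with $\lambda_E$ replaced by zero, turns them into (15a)–(15c). ∎

**Corollary 8.** For pure loss, $R_K=0$ and $\lambda_E<\lambda_B$, the capacities for a classical and for a quantum secret are (2) and (3). Both vanish if $\lambda_E\ge\lambda_B$.

*Proof.* Let $\lambda_E<\lambda_B$. With $R_0=0$, the choice $N_1=N_A$ is optimal, and (15c) follows from (15d). Put $\mu=\min\{\lambda_E,1-\lambda_E\}$. For $Q=0$, we must maximize $g(\mu N_2)-g(\lambda_FN_2)$. If $\lambda_B+\lambda_E\le1$, then $\mu\le\lambda_F$ and we take $N_2=0$. Otherwise $\mu>\lambda_F$, and we take $N_2=N_A$, which (15b) allows. This proves (2).

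For $R_1=0$, bounds (15b) and (15e) show that $Q$ is at most (3). For $\lambda_B\ge\frac12$, the choice $N_2=N_A$ attains this value. For $\lambda_B<\frac12$, the value is zero. The last claim is immediate from Theorem 7. ∎

*Remark 4.* For the network of Theorem 2, Theorem 7 recovers (11) for arbitrary inputs. For $\eta<\frac12$, it gives the common-rate bound $g(\eta N_A)-g(\eta N_1)$. This agrees with the lossy inner bound of [10], whereas the pure-loss statement there is printed with $1-\eta$ in place of $\eta$.

### C. Coherent and Gaussian Encodings

**Theorem 9.** Let $N_C=0$, $R_0=Q=R_K=0$ and $\lambda_E<\lambda_B$.

(a) If every codeword is a mixture of coherent states, the capacity is $g(\lambda_BN_A)-g(\lambda_EN_A)$.

(b) Suppose that $1-\lambda_E<\lambda_B<1$. If every codeword is a mixture of $n$-mode Gaussian states, then for every $N_A$,
$$R_1\le\frac12\log\frac{\lambda_B(1-\lambda_E)}{\lambda_E(1-\lambda_B)} .\tag{25}$$

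*Proof.* In the converse, $X$ may label any decomposition of the codewords into pure states. Then $h_2(\lambda_F)=h_2(\lambda_B)$, so (20d) and (21) give
$$R_1\le g(\lambda_BN_A)-g(\lambda_EN_A)+h_2(\lambda_E)-h_2(\lambda_B)+\varepsilon_n .$$
For coherent states, $h_2=0$. The code with $N_2=0$ attains the resulting bound, which proves (a).

For (b), decompose into pure Gaussian states. Each is a product of squeezed vacua, up to a passive unitary and a displacement. Neither operation changes the output entropies. A squeezed vacuum with mean photon number $N$ has output entropy $g(x)$, where $x(x+1)=\lambda(1-\lambda)N$. The function $g(x)-\frac12\log(x(x+1))$ decreases, since $\ln(1+\frac1x)\le\frac12(\frac1x+\frac1{x+1})$. Also, $\lambda_E(1-\lambda_E)>\lambda_B(1-\lambda_B)$. Therefore
$$h_2(\lambda_E)-h_2(\lambda_B)\le\frac12\log\frac{\lambda_E(1-\lambda_E)}{\lambda_B(1-\lambda_B)}.$$
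Adding $g(\lambda_BN_A)-g(\lambda_EN_A)\le\log(\lambda_B/\lambda_E)$ proves (25). ∎

For $\lambda_E\ge\frac12$, the limit of (2) as $N_A\to\infty$ is twice the bound (25).

As an example, let $\eta_i=1/L$ with $L\ge4$, and let any $L-1$ participants be qualified. As $N_A\to\infty$, the capacity tends to $1+\log\frac{L-1}{L-2}$, while coherent states attain $\log\frac{L-1}{L-2}$. The ratio grows linearly in $L$. For $L=4$, the two limits are $1.58$ and $0.58$ bits per use, and Gaussian states attain at most $\frac12\log3\approx0.79$.

## V. Discussion

### A. Minimum Output Entropy

The case $s>0$ of Theorem 3 is needed when $0<\lambda_E<\lambda_F<\frac12$. By (20b), a quantum secret forces the increment of $h_2$ over $[\lambda_F,\lambda_B]$ to be large. By (20d), the increment over $[\lambda_E,\lambda_F]$ is subtracted from the total secret rate. To relate the two, one needs an upper bound on $h_2(\lambda_E)$, whereas (10) gives a lower bound. We do not know whether (12) holds for $t>\frac12$.

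### B. Open Cases

With thermal noise, we have no matching converse outside the cases of Theorem 6. We have not treated public discussion, or hierarchies of secrets with different access structures. Networks with several input modes are also not covered, since their coalitions need not be ordered by degradedness.

## Appendix A: Proof of Theorem 3

The inequality does not depend on the base of the logarithm, so we use natural logarithms here. We omit hats and write $\langle Z\rangle=\operatorname{Tr}\rho Z$.

Entropy is continuous on sets of bounded energy [26]. By truncation and a small perturbation, we may therefore assume that $\rho$ is supported on the space $\mathcal F_k$ of at most $k$ photons, and is positive definite there. The same holds for $\sigma=\mathcal L_\lambda^{\otimes n}(\rho)$ when $\lambda>0$, since $\sigma\succeq\lambda^{\hat n/2}\rho\,\lambda^{\hat n/2}$. Here $\hat n$ is the total photon number. Thus $h$ is continuous on $[0,1]$ and smooth on $(0,1)$.

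### A. The derivative of the entropy

Let $|i\rangle$ be an eigenbasis of $\sigma$ with eigenvalues $p_i$, completed by Fock states outside $\mathcal F_k$. Put $c_{il}=\sum_j|\langle i|a_j|l\rangle|^2$. Sums over $(i,l)$ are restricted to $p_i>0$. They are finite, and they contain every nonzero term with $p_l>0$, because $a_j$ preserves $\mathcal F_k$.

The master equation is $\lambda\,\partial_\lambda\sigma=-\sum_j\big(a_j\sigma a_j^\dagger-\frac12\{a_j^\dagger a_j,\sigma\}\big)$. Together with $[a_j,a_j^\dagger]=1$, it gives
$$n\lambda h'(\lambda)=\sum c_{il}\,p_l\ln\frac{p_i}{p_l},\qquad \sum c_{il}(p_i-p_l)=n .$$
For $0<\theta<1$, define
$$J(\theta)=\sum c_{il}\frac{(p_i-p_l)^2}{\theta p_i+(1-\theta)p_l}.$$
For $p>0$ and $q\ge0$, we have $\int_0^1\frac{\theta(p-q)^2}{\theta p+(1-\theta)q}\,d\theta=p-q-q\ln\frac pq$. Hence $n\lambda h'(\lambda)=n-\int_0^1\theta J(\theta)\,d\theta$. With $r=1/\lambda$ and $y=\theta r$, this reads
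$$h'(\lambda)=\int_0^r\Big(1-\frac{y\,J(y/r)}{nr}\Big)dy .\tag{26}$$

Completing the square in each matrix entry gives
$$J(\theta)=\sum_j\sup_Z\Big\{2\operatorname{Re}\operatorname{Tr}\sigma[a_j,Z]-\theta\operatorname{Tr}\sigma Z^\dagger Z-(1-\theta)\operatorname{Tr}\sigma ZZ^\dagger\Big\},\tag{27}$$
where $Z$ ranges over polynomials in the creation and annihilation operators. To see that polynomials suffice, note that the optimal matrix is a finite combination of operators $(a^\dagger)^\gamma|0\rangle\langle0|a^{\gamma'}$, with multi-indices $\gamma,\gamma'$. Replacing $|0\rangle\langle0|$ by $\prod_{m=1}^k(1-\hat n/m)$ changes neither $Z$ nor $Z^\dagger$ on $\mathcal F_k$.

### B. Referring the operators to the input

The adjoint of $\mathcal L_\lambda^{\otimes n}$ multiplies a normally ordered monomial of degree $m$ by $\lambda^{m/2}$. It is therefore a bijection on polynomials. Let $F$ be the image of $Z$. Then $\operatorname{Tr}\sigma[a_j,Z]=\sqrt r\,\langle[a_j,F]\rangle$.

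Write $\partial_j=[a_j,\cdot\,]$, and define
$$P_F(\kappa)=\sum_\gamma\frac{\kappa^{|\gamma|}}{\gamma!}\big\langle(\partial^\gamma F)^\dagger(\partial^\gamma F)\big\rangle .$$
This is a polynomial in $\kappa$ with nonnegative coefficients.

At the output of the beam splitter, $Z$ equals the normally ordered polynomial $F$ evaluated at $a+\sqrt{r-1}\,c$ and its adjoint. Apply this operator to $|\psi\rangle|0\rangle$. The operators $c_j$ annihilate the vacuum, and Taylor expansion in $c^\dagger$ gives
$$\sum_\gamma\frac{(r-1)^{|\gamma|/2}}{\sqrt{\gamma!}}\,(\partial^\gamma F)|\psi\rangle|\gamma\rangle .$$
Consequently,
$$\operatorname{Tr}\sigma Z^\dagger Z=P_F(r-1),\qquad \operatorname{Tr}\sigma ZZ^\dagger=P_{F^\dagger}(r-1).\tag{28}$$

We compute these quantities in a second way. Let $f(\bar z,z)$ be the normal symbol of $F$. By Wick's theorem, the images of $Z^\dagger Z$ and $ZZ^\dagger$ have the normal symbols
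$$\sum_\gamma\frac{r^{|\gamma|}}{\gamma!}|\partial_{\bar z}^\gamma f|^2\qquad\text{and}\qquad\sum_\gamma\frac{r^{|\gamma|}}{\gamma!}|\partial_z^\gamma f|^2 .$$
For fixed $F$, the expectations of the corresponding operators are polynomials in $r$. They agree with (28) for all $r\ge1$, and hence for all real $r$. At $r=0$, both symbols equal $|f|^2$. Thus
$$P_F(-1)=P_{F^\dagger}(-1).\tag{29}$$

Define
$$\Gamma_{r,y}(F)=\frac yr\,P_F(r-1)+\Big(1-\frac yr\Big)P_{F^\dagger}(r-1).$$
After rescaling $F$, formula (27) becomes
$$J(y/r)=r\sum_j\sup_F\big\{2\operatorname{Re}\langle[a_j,F]\rangle-\Gamma_{r,y}(F)\big\}.$$
Directly from the definitions,
$$\Gamma_{r,y}(a_j^\dagger+F)=\langle a_j^\dagger a_j\rangle+y+2\operatorname{Re}\big\langle Fa_j+y[a_j,F]\big\rangle+\Gamma_{r,y}(F).$$
Replace $F$ by $(a_j^\dagger+F)/(y+N)$ in the $j$th supremum. We obtain
$$\begin{aligned}\Psi_r(y)&:=\frac{(y+N)^2}{nr}J(y/r)-(y+N)\\&\ =N+\frac1n\sum_j\Big(\sup_F\Big\{2\operatorname{Re}\big\langle N[a_j,F]-Fa_j\big\rangle-\Gamma_{r,y}(F)\Big\}-\langle a_j^\dagger a_j\rangle\Big).\end{aligned}\tag{30}$$
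The last expression depends on $(r,y)$ only through $\Gamma_{r,y}$.

### C. Comparing two transmissivities

**Lemma 10.** Let $r\ge1$ and $r'\ge\max\{r,2\}$. If $0<y<r$ and $y\le y'\le y+r'-r$, then $\Psi_{r'}(y')\le\Psi_r(y)$.

*Proof.* By (30), it suffices to show that $\Gamma_{r,y}(F)\le\Gamma_{r',y'}(F)$ for every $F$. Put $\phi_F(r)=\big(P_F(r-1)-P_F(-1)\big)/r$. By (29),
$$\Gamma_{r,y}(F)=P_F(-1)+y\,\phi_F(r)+(r-y)\,\phi_{F^\dagger}(r).$$
With $\kappa=r-1$, the function $\phi_F$ is a nonnegative combination of
$$q_m(\kappa)=\frac{\kappa^m-(-1)^m}{\kappa+1},\qquad m\ge1 .$$
The value $q_m(1)$ is $0$ for even $m$ and $1$ for odd $m$. In both cases $q_m\le q_m(1)$ on $[0,1]$. On $[1,\infty)$, the function $q_m$ is nondecreasing, since the numerator of its derivative is $(m-1)\kappa^m+m\kappa^{m-1}+(-1)^m\ge0$.

Hence $\phi_F(r')\ge\max\{\phi_F(r),0\}$, and likewise for $F^\dagger$. The claim follows from $y'\ge y$ and $r'-y'\ge r-y$. ∎

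### D. Integration

Let $w(y)=y/(y+N)^2$ and $W(r)=\int_0^rw(y)\,dy$. Then $W(r)=\ln(1+\frac rN)-\frac r{r+N}=\chi_N'(\lambda)$. Also, $\frac{d}{d\lambda}g(\lambda N)=\int_0^r\frac N{y+N}\,dy$. By (26) and (30),
$$\frac{\Delta_N'(\lambda)}{\chi_N'(\lambda)}=-\int_0^r\Psi_r(y)\,\frac{w(y)}{W(r)}\,dy .\tag{31}$$

We claim that $W$ is log-concave, that is, $w'/w\le w/W$. For $y\ge N$, this holds because $w'\le0$. For $y<N$, the function $w$ increases on $(0,y]$, so $W\le yw$. Then $w'/w\le1/y\le w/W$.

Let $0<\lambda'\le\min\{\lambda,\frac12\}$ and $r'=1/\lambda'$. For $y\in(0,r)$, define $y'$ by $W(y')/W(r')=W(y)/W(r)$. This map carries the probability measure in (31) for $r$ to the one for $r'$. Clearly $y'\ge y$. By log-concavity,
$$\frac{W(y+r'-r)}{W(y)}\ge\frac{W(r')}{W(r)},$$
so $y'\le y+r'-r$. Lemma 10 and (31) now give
$$\frac{\Delta_N'(\lambda)}{\chi_N'(\lambda)}\le\frac{\Delta_N'(\lambda')}{\chi_N'(\lambda')} .$$
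This applies to all $\lambda'\in(s,t)$ and $\lambda\in(u,v)$. Cauchy's mean value theorem on the two intervals proves (12). ∎

## Appendix B: Proof of Theorem 5

By Lemma 1 and degradedness, it suffices to treat the three channels with transmissivities $\lambda_0$, $\lambda_B$ and $\lambda_E$. The argument works for any numbers $\lambda_0\le\lambda_B$ and $\lambda_E$. It combines superposition coding, wiretap randomization [27] and random-subspace decoupling [28]. We ignore the rounding of code sizes.

### A. Useful lemmas

Fix $\delta>0$, and let $n$ be large. Call a sequence *negligible* if it decays exponentially in $n$.

For a Gaussian state $\sigma$, let $\Pi(\sigma)$ project onto the eigenvectors of $\sigma^{\otimes n}$ with eigenvalues between $2^{-n(H(\sigma)+\delta)}$ and $2^{-n(H(\sigma)-\delta)}$. Its rank is at most $2^{n(H(\sigma)+\delta)}$. Say that states $\rho_n$ are *dominated by* $\sigma$ if $\rho_n\preceq2^{o(n)}\sigma^{\otimes n}$. Memoryless channels preserve domination. The spectrum of $\sigma$ is a product of geometric distributions, so Chernoff's bound applies. For dominated states and $\Pi=\Pi(\sigma)$, it follows that
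$$\operatorname{Tr}(1-\Pi)\rho_n\ \text{ is negligible},\qquad \Pi\rho_n\Pi\preceq2^{-n(H(\sigma)-2\delta)}\,\Pi .\tag{32}$$

**Lemma 11.** Let $(\rho_j,P_j)$, $j=1,\dots,2^{nR}$, be i.i.d. pairs of a state and a projector of rank at most $2^{ne}$. Suppose that $\mathbb E\operatorname{Tr}(1-P_1)\rho_1$ is negligible and that $\mathbb E\rho_1$ is dominated by $\sigma$. If $R\le H(\sigma)-e-3\delta$, then a measurement identifies $j$ with negligible expected error.

*Proof.* Use the square-root measurement of $\Lambda_j=\Pi P_j\Pi$. By the Hayashi–Nagaoka inequality [29], the expected error is at most
$$2\,\mathbb E\operatorname{Tr}(1-\Lambda_1)\rho_1+4\cdot2^{nR}\operatorname{Tr}(\mathbb E\Lambda_1\,\mathbb E\rho_1).$$
The first term is negligible by (32) and the gentle measurement lemma [30]. The second is at most $4\cdot2^{-n\delta}$. ∎

Let $\mathcal S$ be the space of exactly $\nu=\lfloor nN_2\rfloor$ photons in $n$ modes. Its dimension is $d_0=\binom{n+\nu-1}{\nu}=2^{ng(N_2)+o(n)}$. The state $\tau(N_2)^{\otimes n}$ is constant on $\mathcal S$, with total weight $d_0N_2^\nu/(N_2+1)^{n+\nu}=2^{-o(n)}$. Hence the maximally mixed state $\pi$ on $\mathcal S$ is dominated by $\tau(N_2)$.

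**Lemma 12.** Let $\mathcal N$ be $\mathcal L_\lambda$ or $\widehat{\mathcal L}_\lambda$, with output $Y$ and complementary output $Z$. Let $H_Y,H_Z$ and $\Pi_Y,\Pi_Z$ be their entropies and projectors for the input $\tau(N_2)$. For a Haar-random isometry $V:\mathbb C^d\to\mathcal S$, put $\omega_V=(\mathrm{id}_{S'}\otimes\mathcal N^{\otimes n})(V\Phi V^\dagger)$.

Then there are operators $\tilde\omega_V\succeq0$, supported on $\mathbb C^d\otimes\operatorname{ran}\Pi_Y$ and of rank at most $2^{n(H_Z+\delta)}$, such that $\mathbb E\|\omega_V-\tilde\omega_V\|_1$ is negligible and
$$\mathbb E\|\tilde\omega_V-\mathbb E\tilde\omega_V\|_2^2\le2\cdot2^{-n(H_Z-2\delta)},\qquad \|\mathbb E\tilde\omega_V\|_2^2\le d^{-1}2^{-n(H_Y-2\delta)} .\tag{33}$$

*Proof.* Let $U$ be the Stinespring isometry, and let $\Theta$ be the restriction of $(\Pi_Y\otimes\Pi_Z)U^{\otimes n}$ to $\mathcal S$. Put $\tilde\omega_V=\operatorname{Tr}_{Z^n}\Theta V\Phi V^\dagger\Theta^\dagger$. The support and rank claims are immediate. Since $\mathbb E\,V\Phi V^\dagger=(1_{S'}/d)\otimes\pi$, the approximation follows from (32) and the gentle measurement lemma.

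Let $p_Y$ and $p_Z$ be the purities of the marginals of $\Theta\pi\Theta^\dagger$. By (32), $p_Y\le2^{-n(H_Y-2\delta)}$ and $p_Z\le2^{-n(H_Z-2\delta)}$. Also, $\|\mathbb E\tilde\omega_V\|_2^2=p_Y/d$.

If $d_0=1$, the variance is zero. Otherwise, let $\mathsf F$ denote the swap of two copies. The Haar twirl of $\Theta^{\dagger\otimes2}\mathsf F_Y\Theta^{\otimes2}$ has the form $x\,1+x'\,\mathsf F_{\mathcal S}$. Taking traces against $1$ and $\mathsf F_{\mathcal S}$ gives $x+x'/d_0=p_Y$ and $x/d_0+x'=p_Z$. Thus
$$x'=\frac{d_0^2\,p_Z-d_0\,p_Y}{d_0^2-1}\le2p_Z .$$
It follows that
$$\mathbb E\operatorname{Tr}\tilde\omega_V^2=\frac xd+x'=\frac{p_Y}d+x'\Big(1-\frac1{dd_0}\Big)\le\frac{p_Y}d+2p_Z ,$$
which proves (33). ∎

### B. Coding scheme

Reduce the rates by a factor close to one. Then reduce $N_A,N_1,N_2$ by a factor still closer to one. By continuity, we may assume that (13) holds for a budget $N_A'<N_A$, and that each inequality is strict unless its left-hand side is zero.

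A step below is omitted when it has no information to decode or protect. If $R_1=Q=0$, put $R_\ell=0$. Otherwise, (13c)–(13e) allow us to choose $R_\ell>0$ such that
$$R_1+R_\ell+Q<G(\lambda_B,N_1)-\widehat G(\lambda_B,N_2),\tag{34}$$
$$R_\ell+R_K>Q+G(\lambda_E,N_1)-\min\big\{Q+G(\lambda_E,N_2),\ \widehat G(\lambda_E,N_2)\big\}.\tag{35}$$
Take $\delta$ small compared with all the gaps. Let $d=2^{nQ}$. By the Araki–Lieb inequality, the right-hand side of (13b) is at most $g(N_2)$, so $d\le d_0$.

*1) Code construction.* For each $m_0$, draw $\zeta\in\mathbb C^n$ with i.i.d. circular Gaussian entries and $\mathbb E|\zeta_j|^2=N_A'-N_1$. For each $(m_0,k,m_1,\ell)$, with $1\le\ell\le2^{nR_\ell}$, draw a similar vector $\alpha$ with $\mathbb E|\alpha_j|^2=N_1-N_2$. For the same indices, draw a Haar isometry $V:\mathbb C^d\to\mathcal S$. All choices are independent.

*2) Encoding.* The dealer chooses $\ell$ uniformly and applies $D(\zeta+\alpha)V$ to $S$.

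Before the displacement by $\zeta$, the expected input is dominated by $\tau(N_1)$. After it, the expected input is dominated by $\tau(N_A')$. An input displacement $D(\alpha)$ appears as $D(\sqrt\lambda\,\alpha)$ at the output of $\mathcal L_\lambda^{\otimes n}$.

*3) Decoding the common message.* Let $\rho_{m_0}$ be the output at $\lambda_0$, averaged over $(k,m_1,\ell)$. Let $P_{m_0}$ be $\Pi(\mathcal L_{\lambda_0}(\tau(N_1)))$ displaced by $\sqrt{\lambda_0}\,\zeta$. By (13a), Lemma 11 applies with $\sigma=\mathcal L_{\lambda_0}(\tau(N_A'))$.

A receiver with larger transmissivity pulls this POVM back through the degrading channel. A qualified coalition performs it gently and removes the displacement by $\zeta$.

*4) Decoding the classical secret.* Fix $(m_0,k)$, and apply Lemma 12 to $\mathcal L_{\lambda_B}$. The support of $\operatorname{Tr}_{S'}\tilde\omega_V$ has dimension at most $2^{n(Q+\widehat G(\lambda_B,N_2)+\delta)}$. It carries all but a negligible expected part of the output. Let $P_{m_1,\ell}$ be its projector, displaced by $\sqrt{\lambda_B}\,\alpha$.

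By (34), Lemma 11 applies with $\sigma=\mathcal L_{\lambda_B}(\tau(N_1))$. The coalition thus learns $(m_1,\ell)$ and removes the displacement by $\alpha$. By the gentle measurement lemma, the two measurements change the joint state with $S'$ by a negligible expected trace distance.

*5) Decoding the quantum secret.* Apply Lemma 12 to $\widehat{\mathcal L}_{\lambda_B}$. The Cauchy–Schwarz inequality and (33) give
$$\big(\mathbb E\|\tilde\omega_V-\mathbb E\tilde\omega_V\|_1\big)^2\le2\cdot2^{n[Q+\widehat G(\lambda_B,N_2)-G(\lambda_B,N_2)+3\delta]} .$$
This is negligible by (13b). Since $\mathbb E\omega_V$ is a product state, $S'$ is nearly decoupled from the environment. By Uhlmann's theorem, a decoder depending on $V$ recovers $\Phi$ with negligible expected error [28].

### C. Secrecy analysis

Fix $(m_0,m_1)$ and remove the displacement by $\zeta$. The state of $S'E^n$ is then the mean of $2^{n(R_K+R_\ell)}$ i.i.d. states $\omega_{k,\ell}$. Each is a displaced copy of $\omega_V$ for the channel $\mathcal L_{\lambda_E}$. Their expectation is $(1_{S'}/d)\otimes\bar\sigma$, where $\bar\sigma$ is dominated by $\mathcal L_{\lambda_E}(\tau(N_1))$ and does not depend on the messages.

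Form $\omega'_{k,\ell}$ by displacing $\tilde\omega_V$ in the same way and compressing it with $\Pi(\mathcal L_{\lambda_E}(\tau(N_1)))$. Then $\mathbb E\|\omega_{k,\ell}-\omega'_{k,\ell}\|_1$ is negligible. The operators $\omega'_{k,\ell}$ are supported on a common space of dimension at most $2^{n(Q+G(\lambda_E,N_1)+\delta)}$. Moreover, $\mathbb E\|\omega'_{k,\ell}\|_2^2$ is at most the sum of the two bounds in (33). For their empirical mean $\bar\omega'$, independence gives
$$\begin{aligned}\big(\mathbb E\|\bar\omega'-\mathbb E\bar\omega'\|_1\big)^2\le{}&2^{n[Q+G(\lambda_E,N_1)-R_K-R_\ell+3\delta]}\\&\times\Big(2^{-n[Q+G(\lambda_E,N_2)]}+2\cdot2^{-n\widehat G(\lambda_E,N_2)}\Big).\end{aligned}$$
This is negligible by (35). Hence, up to a negligible expected trace distance, $M_1S'$ is maximally mixed and independent of $M_0E^n$.

By Markov's inequality, this distance and all the errors are below a negligible sequence with probability tending to one. The mean photon number of the code has expectation at most $nN_A'$. Thus (8) holds with probability at least $1-N_A'/N_A>0$, and some code satisfies all these requirements.

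The dimension of $M_1S'$ is only exponential in $n$. The Alicki–Fannes–Winter inequality [26] therefore shows that $I(M_1S';E^n|M_0)\to0$. ∎

## Appendix C: Proof of Theorem 6

### A. Achievability proof

Take $R_0=R_K=0$ and $N_1=N_2=N_A$ in Theorem 5. The conditions reduce to
$$R_1+Q\le I_c(\lambda_B),\qquad R_1+2Q\le I_c(\lambda_B)-I_c(\lambda_E).$$
The second implies the first if $I_c(\lambda_E)\ge0$. For $R_1=0$, it does so whenever $I_c(\lambda_B)+I_c(\lambda_E)\ge0$.

### B. Converse proof

Consider an auxiliary network of the form (1), with outputs $E$ and $Y$ of transmissivities $\lambda_E$ and $\lambda_B-\lambda_E$. Let $Z$ contain all remaining modes, including the purifications of the noise. By Lemma 1, the pair $EY$ is equivalent to $B$.

Let $A'$ be a system containing $TM_1S'$ that purifies $A^n$. By (18), (19) and strong subadditivity,
$$\begin{aligned}n(R_1+2Q-R_K-\varepsilon_n)&\le I(M_1S';Y^n|E^nT)\le I(A';Y^n|E^n)\\&=H(Y^n|E^n)+H(Y^n|Z^n)\le\sum_{j=1}^nf(\rho_{A_j}),\end{aligned}$$
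where $f(\rho_A)=H(Y|E)+H(Y|Z)$. Conditional mutual information plays a similar role in the conditional quantum one-time pad [31], which assumes a pre-shared state.

The function $f$ is concave. It is invariant under phase rotations and displacements of the input, because these act locally on $E$, $Y$ and $Z$. Hence the sum is at most $nf(\bar\rho)$, where $\bar\rho$ is the average of the $\rho_{A_j}$ over $j$ and over the phase.

The state $\bar\rho$ has the first and second moments of $\tau(N)$ for some $N\le N_A$. Gaussian states maximize conditional entropy for given first and second moments [32], so $f(\bar\rho)\le f(\tau(N))$. Since $\tau(N_A)$ is a mixture of displaced copies of $\tau(N)$, also $f(\tau(N))\le f(\tau(N_A))$. Finally, for a purification of $\tau(N_A)$,
$$f(\tau(N_A))=I(A';B)-I(A';E)=I_c(\lambda_B)-I_c(\lambda_E).$$
This proves (14). ∎
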